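# Neural Collaborative Filtering Bandits via Shared Dictionaries

Claude

*Autonomous unpublished manuscript*

## Abstract

In neural collaborative filtering bandits, each item splits the users into a few *relative groups* with equal expected reward, and a meta-learner carries information between users. The groups constrain only outputs, one item at a time. We ask whether they force the users' networks to share any parameters, and show that the answer depends on depth. Suppose that $n$ bias-free two-layer ReLU networks of width $m$ form at most $q$ groups at every unit vector of $\mathbb R^d$. We prove that the neurons of $q$ users form a dictionary: every non-redundant neuron of every user is a linear combination of at most $q$ of them. For $k$ arms and $2\le q\le\min\{n,d\}$, we then show that the minimax regret is $\widetilde\Theta(\sqrt{kT\,qm(n+d)})$. The upper bound needs no gap between groups and allows adversarial users and arms. With three or more layers, the minimax regret with two groups matches that of $n$ unrelated users, up to a logarithmic factor.

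## 1 Introduction

A recommender that treats its users as separate contextual bandits pays for every user's model separately. Clustering of bandits reduces this cost by pooling users who behave alike. Because two people may agree on one item and disagree on another, the clusters are often allowed to depend on the item (Li et al., 2016; Gentile et al., 2017).

Ban et al. (2022) extended this idea to non-linear rewards in the Neural Collaborative Filtering Bandits (NCFB) problem. They model each user by a ReLU network and train one meta-learner to serve all relative groups. This design presumes that there is something common to learn. The definition of a relative group does not say so: the partition may change from item to item, and all $n$ reward functions may be different.

We therefore ask: **do relative groups imply that a small meta-learner exists, and how much regret can it save?** We answer both parts for the architecture of Ban et al. (2022), at finite width and without linearizing the network. Our contributions are as follows.

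1. **Structure.** At depth two, relative groups force a shared dictionary taken from $q$ users, in which each neuron has a $q$-sparse code. Both occurrences of $q$ are optimal. A quantitative version covers approximate groups.
2. **Algorithm.** Exponential weights over dictionaries and codes pays for $O(qmd)$ shared parameters and $O(qm)$ parameters per user. Separate learning pays for about $md$ per user.
3. **Theoretical analysis.** A lower bound matches this regret in $n,d,m,q,k$ and $T$ simultaneously, up to a logarithmic factor.
4. **Role of depth.** From depth three on, relative groups give no worst-case benefit, even with two groups and a constant gap at every offered arm.

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the algorithm, Section 5 the results, and Section 6 the main steps of the proofs. The appendices contain the remaining details.

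## 2 Related Work

**Clustering of bandits.** Gentile et al. (2014) study linear users with one fixed partition, and Lu and Zhang (2026) study a fixed partition without features. Li et al. (2016) and Gentile et al. (2017) let the partition of linear users depend on the item. Ban et al. (2022, 2024) treat item-dependent groups with over-parameterized networks. To our knowledge, the minimax regret for ReLU users with relative groups has not been determined.

**Neural and multi-task bandits.** Zhou et al. (2020) analyze a single neural bandit through the neural tangent kernel. Xu et al. (2024) work directly with a two-layer reward network. Yang et al. (2021) and Lu et al. (2022) quantify the benefit of a representation that is assumed to be shared across tasks. Here the shared representation is derived from the groups.

**Geometry of shallow networks.** The normal form (1) below is standard (see Dereich and Kassing, 2022). A two-layer network bends along entire hyperplanes and cannot represent localized functions (Ongie et al., 2020; Lu, 2021). Our argument uses this rigidity for many networks at once. Li et al. (2026) show that a different global condition, sparse activation on a ball, bounds the effective width of one bias-free network. Our dictionary theorem resembles rank bounds for depth-three arithmetic circuits, and restricting to the common zeros of a few linear forms is a familiar step in that area (Dvir and Shpilka, 2007; Kayal and Saxena, 2007).

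## 3 Neural Collaborative Filtering Bandits

There are $n$ users. In round $t$, the learner sees a user $u_t\in[n]$ and $k\ge2$ arms $x_{t,1},\dots,x_{t,k}$, which are unit vectors in $\mathbb R^d$. The user and the arms may depend arbitrarily on the past. The learner plays one arm $x_t$ and observes a reward $r_t\in[0,1]$ with conditional mean $h_{u_t}(x_t)$. We call $(h_1,\dots,h_n)$ the *population*.

**Definition 3.1 (Relative Group).** The relative groups at $x$ are the classes of users with equal values of $h_u(x)$. A population *has at most $q$ groups* if there are at most $q$ classes at every unit vector $x$.

The set of $x$ with at most $q$ classes is closed. It therefore suffices that the bound holds almost surely under some arm distribution with full support.

**Definition 3.2 ($\gamma$-gap).** The $\gamma$-gap holds at $x$ if any two distinct values $h_u(x)$ differ by at least $\gamma$.

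For $d\ge2$, a gap on the whole sphere would force two continuous users to agree everywhere or nowhere, so the groups would not depend on the item. Our upper bounds assume no gap. Our lower bounds satisfy the $1/2$-gap at every arm that is offered.

**Reward function.** For $B\ge1$, let $\mathcal F_L$ be the class of networks
$$h(x)=W_L\,\sigma(W_{L-1}\cdots\sigma(W_1x))$$
with $\sigma(a)=\max\{a,0\}$, hidden width $m$, and all weights in $[-B,B]$.

For $L=2$, substitute $\sigma(a)=(a+|a|)/2$ and merge parallel neurons. This gives
$$h(x)=\langle\ell,x\rangle+\sum_{v\in K(h)}\alpha_v\,|\langle v,x\rangle|,\tag{1}$$
where $K(h)$ consists of at most $m$ pairwise non-parallel unit vectors and each $\alpha_v\neq0$. We call these vectors the *kinks* of $h$, and $\ell$ its *linear part*. The *size* of $h$ is $\|\ell\|+\sum_v|\alpha_v|$. It bounds the Lipschitz constant and is at most $S:=mB^2\sqrt d$.

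**Regret.** We measure
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_{i\in[k]}h_{u_t}(x_{t,i})-h_{u_t}(x_t)\Big).$$

**Notation.** The norm $\|\cdot\|$ is Euclidean. The distance between populations $g$ and $h$ is $\max_u\sup_{\|x\|=1}|g_u(x)-h_u(x)|$. The letters $c,C$ denote positive absolute constants.

## 4 Proposed Algorithm

The algorithm, Dict-Ban, addresses two challenges.

- Challenge 1 (C1): What can be shared by users who are all different?
- Challenge 2 (C2): How can the learner use it when, without a gap, the groups cannot be identified?

**Shared dictionary (to C1).** The meta-learner is a matrix $\Theta\in\mathbb R^{d\times q(m+1)}$. The user-learner $\theta^u$ consists of signs $a_1^u,\dots,a_m^u\in\{\pm1\}$ and codes $\lambda_0^u,\dots,\lambda_m^u\in\mathbb R^{q(m+1)}$. Each of $\lambda_1^u,\dots,\lambda_m^u$ has at most $q$ non-zero entries. The prediction is
$$f(x;\Theta,\theta^u)=\langle\Theta\lambda_0^u,x\rangle+\sum_{j=1}^m a_j^u\,|\langle\Theta\lambda_j^u,x\rangle|.\tag{2}$$
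Let $\mathcal D$ be the set of populations of the form (2), with one common $\Theta$ and with $\|\Theta\lambda^u_j\|\le S$ for all $u,j$.

**Exploration (to C2).** Dict-Ban does not estimate the groups. It runs Exp4 (Auer et al., 2002) on the greedy policies of a smallest $1/T$-net $\mathcal C$ of $\mathcal D$. If $q>\min\{n,d\}$, it uses such a net of $\mathcal F_2^n$ instead.

> **Algorithm 1: Dict-Ban**
>
> **Input:** $T,k,n,d,m,q,B$.
>
> 1. Build $\mathcal C$. Set $\eta=\sqrt{2\log|\mathcal C|/(kT)}$ and let $w_1$ be uniform on $\mathcal C$.
> 2. For $t=1,\dots,T$:
>    - Let each $g\in\mathcal C$ vote for an arm $i_t(g)\in\arg\max_i g_{u_t}(x_{t,i})$.
>    - Let $p_t(i)$ be the $w_t$-weight of the votes for $i$. Play $i_t\sim p_t$ and observe $r_t$.
>    - Set $\hat y_t(g)=\mathbb I[i_t(g)=i_t]\,(1-r_t)/p_t(i_t)$.
>    - Update $w_{t+1}(g)\propto w_t(g)e^{-\eta\hat y_t(g)}$.

The net is exponentially large. Our results concern regret, and we make no claim of computational efficiency.

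## 5 Theoretical Analysis

The first theorem shows that the meta-learner of Section 4 exists.

**Theorem 5.1 (Shared Dictionary).** *Suppose that $h_1,\dots,h_n\in\mathcal F_2$ have at most $q$ groups. Then there are at most $q$ users, called anchors, such that every kink of every user is a linear combination of at most $q$ kinks of the anchors. Moreover, the population belongs to $\mathcal D$.*

For the regret bounds, let $q\ge2$ and put
$$D_2=m\min\{q,n,d\}\,(n+d),\qquad D_3=n(md+m^2).$$
The lower bounds use the following range of parameters.

**Assumption 5.2 (Range).** $m\ge10$, $d\ge4$, and $B\ge(nmdk)^{C_0}$ for a sufficiently large absolute constant $C_0$.

**Theorem 5.3 (Depth Two).**

1. *For every population in $\mathcal F_2^n$ with at most $q$ groups, Dict-Ban satisfies*
$$R_T\le C\sqrt{kT\,D_2\log(2nmdBT)}.$$
2. *Under Assumption 5.2, if $T\ge kD_2$, every algorithm has $R_T\ge c\sqrt{kT\,D_2}$ on some such instance.*

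**Theorem 5.4 (Depth Three and Above).** *Fix $L\ge3$.*

1. *Without any assumption on groups, Exp4 over a net of $\mathcal F_L^n$ has $R_T\le C_L\sqrt{kT\,D_3\log(2mdBT)}$, where $C_L$ depends only on $L$.*
2. *Under Assumption 5.2, if $T\ge kD_3$, every algorithm has $R_T\ge c\sqrt{kT\,D_3}$ on some instance in $\mathcal F_L^n$ with at most two groups.*

In both lower bounds, users are i.i.d. uniform and each list of arms is drawn from a known distribution that depends only on the user. Rewards are Bernoulli, and the $1/2$-gap holds at every offered arm.

Exact equality within groups can be relaxed. For $0<\varepsilon<1$, call a network (1) *$\varepsilon$-regular* if three conditions hold: its size is at most $1$; every $|\alpha_v|\ge\varepsilon$; and $\operatorname{dist}(v,\operatorname{span}v')\ge\varepsilon$ for any two of its kinks. Define
$$\kappa_\varepsilon=\Big(\frac{\varepsilon^{2q+1}}{64qm}\Big)^{q}.$$

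**Theorem 5.5 (Approximate Groups).** *Suppose that $h_1,\dots,h_n\in\mathcal F_2$ are $\varepsilon$-regular, and that at no unit vector do $q+1$ users have values pairwise at least $\kappa_\varepsilon$ apart. Then the population is within distance $4\varepsilon$ of $\mathcal D$. Dict-Ban satisfies the bound of Theorem 5.3(1) with an additional term $8\varepsilon T$.*

The tolerance $\kappa_\varepsilon$ does not depend on $n$ or $d$, and the algorithm need not know $\varepsilon$.

**Comparison with clustering of bandits.** Gentile et al. (2017) obtain a leading term $\widetilde O(d\sqrt{kqT})$ for linear rewards, assuming a gap, uniform users and a common full-rank arm distribution. Ban et al. (2022) state a bound of order $\sqrt{nT\log T}$, which does not improve as the number of groups falls. Ban et al. (2024) state a leading term $\sqrt{qTS^*}$, where $S^*$ is the best squared loss of one network near initialization. They assume a gap, expected group size $n/q$, and width polynomial in $T$. These hypotheses differ from ours, so the bounds are not formally comparable. Theorem 5.3 needs no gap or balance condition, and it has a matching lower bound.

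**Comparison with multi-task bandits.** Learning the users separately gives $\widetilde O(\sqrt{kT\,nmd})$. For $q\le\min\{n,d\}$, Theorem 5.3 saves a factor of order $\sqrt{\min\{n,d\}/q}$. Its dependence on $n$ and $d$ is that of $n$ linear bandits sharing a subspace of dimension $qm$ (Yang et al., 2021), although our users may have $nm$ different neurons. A count based only on the shared subspace would give $qm^2$ parameters per user. The sparsity of the codes removes the extra factor $m$.

**Remark 5.6 (Both values of $q$ are optimal).** A population of $q$ users with orthogonal single neurons needs $q$ anchors.

For the sparsity, take unit vectors $v_1,\dots,v_n\in\mathbb R^q$, any $q$ of which are independent, and unit vectors $z_u$ not parallel to $v_u$. Let $h_u(x)=(\tau|\langle z_u,x\rangle|-|\langle v_u,x\rangle|)_+$. By (5) below, this is a three-neuron network with $v_u$ as a kink. For small $\tau$, at most $q-1$ users are non-zero at any $x$, so there are at most $q$ groups. A span of $q-1$ vectors contains at most $q-1$ of the $v_u$. Hence a dictionary with $(q-1)$-sparse codes must grow with $n$.

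**Remark 5.7 (Scope).** The architecture matters. With biases, the functions $\sigma(\langle v_u,x\rangle-b)$ have disjoint supports on the sphere for any distinct unit vectors $v_u$ and $b$ close to $1$. They form two groups and have no small dictionary; Li et al. (2026) use spherical caps in a similar way. A bias is an input coordinate held constant, so Theorem 5.1 also fails if the group bound is assumed only on an arbitrary catalogue of items. Finally, our lower bounds use personalized lists. They do not address the case where all users draw arms from one distribution.

## 6 Main Proofs

The central lemma turns $q$ successive new kinks into an item with $q+1$ groups.

**Lemma 6.1 (Separation).** *Let $g_1,\dots,g_{q+1}$ be $\varepsilon$-regular. Suppose that for each $i\ge2$, $g_i$ has a kink $v_i$ at distance more than $\varepsilon$ from every span of at most $q$ kinks of $g_1,\dots,g_{i-1}$. Then at some unit vector the $q+1$ values are pairwise at least $\kappa_\varepsilon$ apart.*

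The proof starts on the intersection of the hyperplanes $v_i^\perp$ and leaves them one at a time. When we leave $v_j^\perp$, the function $g_j$ bends while the earlier functions stay linear. So $g_j$ separates from them on at least one side.

**Lemma 6.2 (Anchors).** *Under the hypotheses of Theorem 5.5, there are at most $q$ anchors and at most $q$ linear parts $\ell_1,\ell_2,\dots$ of users such that:*

1. *every kink of every user is within $\varepsilon$ of the span of at most $q$ anchor kinks;*
2. *every linear part is within $3\varepsilon$ of some $\ell_i+W$, where $W$ is the span of all anchor kinks.*

The codes can be arbitrarily large when anchor kinks are nearly dependent. We therefore cover $\mathcal D$ by counting sign patterns, which does not require bounded parameters.

**Lemma 6.3 (Covering).** *If $q\le\min\{n,d\}$, then $\mathcal D$ has a $1/T$-net of log-cardinality at most $Cqm(n+d)\log(2nmdBT)$. For $L\ge2$, $\mathcal F_L^n$ has one of log-cardinality at most $C_L\,n(md+(L-2)m^2)\log(2mdBT)$.*

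The next two lemmas are the standard upper and lower bound arguments of Auer et al. (2002), in the form we need.

**Lemma 6.4 (Regret from a Net).** *If the population is within distance $e$ of a member of $\mathcal C$, then Algorithm 1 has $R_T\le\sqrt{2kT\log|\mathcal C|}+2eT$.*

**Lemma 6.5 (Hidden Arms).** *Let $T\ge kD$ and $\Delta=\frac1{10}\sqrt{kD/T}$. Suppose that (user, list) pairs are i.i.d. from a fixed distribution with $D$ possible lists, each of probability at most $2/D$. Rewards in list $l$ are Bernoulli with mean $1/2$, except for arm $J_l$, which has mean $1/2+\Delta$. Then every algorithm has $R_T\ge\sqrt{kDT}/40$ for some $J\in[k]^D$.*

The last lemma realizes these instances by networks with few groups on the whole sphere.

**Lemma 6.6 (Realization).** *Under Assumption 5.2, the instances of Lemma 6.5 can be realized for all $J$, with uniform users and the $1/2$-gap at every offered arm, in each of the following cases. The arms do not depend on $J$.*

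| Case | Depth | Groups | Number of lists $D$ |
|---|---|---|---|
| (a) | $2$ | $\le q$ | $\min\{q,n\}\lfloor m/7\rfloor(d-2)$ |
| (b) | $2$ | $\le q$ | $n\lfloor m/7\rfloor\max\{1,\min\{d-2,\lfloor q/2\rfloor-1\}\}$ |
| (c) | $\ge3$ | $\le2$ | $n\lfloor(m-3)/7\rfloor(d-3)$ |
| (d) | $\ge3$ | $\le2$ | $n\lfloor m/7\rfloor(\lfloor m/2\rfloor-1)$ |

**Proof of Theorem 5.5.** Let the columns of $\Theta$ be the anchor kinks and the vectors $\ell_i$ of Lemma 6.2, padded with zeros. In (1), replace each kink by its projection onto the span given by Lemma 6.2(1). Replace $\ell$ by its projection onto the column space of $\Theta$. The result has the form (2), and projections do not increase norms. Each function changes by at most $\varepsilon\sum_v|\alpha_v|+3\varepsilon\le4\varepsilon$.

Lemmas 6.3 and 6.4 with $e=4\varepsilon+1/T$ give the regret bound when $q\le\min\{n,d\}$. Otherwise $D_2\ge nmd$, and the net of $\mathcal F_2^n$ gives it. ∎

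**Proof of Theorem 5.1.** Divide all functions by $S$. The hypotheses of Theorem 5.5 then hold for all sufficiently small $\varepsilon$. The users have finitely many kinks and linear parts. Choose $3\varepsilon$ below every non-zero distance from one of these vectors to a span of some of them. Then the projections in the previous proof change nothing. Multiplying back by $S$ proves both claims. ∎

**Proof of Theorems 5.3 and 5.4.** The upper bounds follow from Lemmas 6.3 and 6.4 with $e=1/T$, using Theorem 5.1 when $L=2$ and $q\le\min\{n,d\}$.

In Lemma 6.6, the values of $D$ in (a) and (b) are at most $D_2$. They are at least $cm\min\{q,n\}d$ and $cmn\min\{q,d\}$ respectively, so the larger is at least $cD_2/2$. Likewise, the values in (c) and (d) are at most $D_3$, and the larger is a constant fraction of $D_3$. Lemma 6.5 completes the proof. ∎

## 7 Conclusion

For two-layer ReLU users, relative groups imply a small meta-learner, namely a dictionary of $O(qm)$ directions with $q$-sparse neuron codes. This determines the minimax regret up to a logarithmic factor. A third layer lets each user confine an entire network to a private region, and the worst-case benefit of the groups disappears. We leave open whether Theorem 5.5 holds with a comparable tolerance without regularity, and under which arm distributions the depth-two rate can be reached efficiently.

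## References

- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.
- Y. Ban, Y. Qi, T. Wei, J. He. Neural collaborative filtering bandits via meta learning. arXiv:2201.13395, 2022.
- Y. Ban, Y. Qi, T. Wei, L. Liu, J. He. Meta clustering of neural bandits. *KDD*, 2024.
- T. Bang. A solution of the "plank problem". *Proc. Amer. Math. Soc.*, 1951.
- S. Bubeck, N. Cesa-Bianchi. Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Found. Trends Mach. Learn.*, 2012.
- S. Dereich, S. Kassing. On minimal representations of shallow ReLU networks. *Neural Networks*, 2022.
- Z. Dvir, A. Shpilka. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM J. Comput.*, 2007.
- C. Gentile, S. Li, G. Zappella. Online clustering of bandits. *ICML*, 2014.
- C. Gentile, S. Li, P. Kar, A. Karatzoglou, G. Zappella, E. Etrue. On context-dependent clustering of bandits. *ICML*, 2017.
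- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.
- N. Kayal, N. Saxena. Polynomial identity testing for depth 3 circuits. *Comput. Complexity*, 2007.
- S. Li, A. Karatzoglou, C. Gentile. Collaborative filtering bandits. *SIGIR*, 2016.
- X. Li, Z. Sha, J. Jiang, J. Gao, A. Han. Nearly tight Rademacher bounds for sparsely activated neural networks. arXiv:2609.09130, 2026.
- C. Lu, Z. Zhang. Optimal online regret for context-lumpable bandits. arXiv:2610.18258, 2026.
- R. Lu, A. Zhao, S. Du, G. Huang. Provable general function class representation learning in multitask bandits and MDPs. *NeurIPS*, 2022.
- Z. Lu. A note on the representation power of GHHs. arXiv:2101.11286, 2021.
- G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
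- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.
- K. Xu, H. Bastani, S. Goel, O. Bastani. Stochastic bandits with ReLU neural networks. arXiv:2405.07331, 2024.
- J. Yang, W. Hu, J. Lee, S. Du. Impact of representation learning in linear bandits. *ICLR*, 2021.
- D. Zhou, L. Li, Q. Gu. Neural contextual bandits with UCB-based exploration. *ICML*, 2020.

## Appendix A. Analysis for the Dictionary

Bang (1951) proved that slabs covering a Euclidean ball have total width at least its diameter. We use the following consequence.

**Plank fact.** Given at most $M$ hyperplanes, every ball of radius $\varrho$ contains a point at distance at least $\varrho/(2M)$ from all of them.

Throughout this appendix, $M=(q+1)m\le2qm$.

### Proof of Lemma 6.1

Put $\delta=\varepsilon^q$ and $\beta=\varepsilon^{2q+1}/(64qm)$. Let $Y_j=\operatorname{span}(v_j,\dots,v_{q+1})$, with $Y_{q+2}=\{0\}$. For $2\le j\le q+1$, the *other kinks at step $j$* are all kinks of $g_1,\dots,g_{j-1}$ and all kinks of $g_j$ except $v_j$.

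*Step 1: independence.* We claim that every other kink $v$ at step $j$ satisfies the first inequality below, and that the second also holds:
$$\operatorname{dist}(v,Y_j)\ge\delta,\qquad\operatorname{dist}(v_j,Y_{j+1})\ge\delta.\tag{3}$$

The volume spanned by a list of vectors is the product of the distances from each vector to the span of its predecessors, in any order. Consider the list $v,v_j,\dots,v_{q+1}$. We have $\operatorname{dist}(v_j,\operatorname{span}v)\ge\varepsilon$, by regularity if $v$ belongs to $g_j$ and by hypothesis otherwise. For $i>j$, the vectors $v,v_j,\dots,v_{i-1}$ are $i-j+1\le q$ kinks of $g_1,\dots,g_{i-1}$. So $v_i$ is at distance at least $\varepsilon$ from their span.

The volume is therefore at least $\varepsilon^{q+2-j}\ge\delta$. Now compute it with $v$ last. All other factors are at most $1$, which gives the first inequality. The same argument with $v$ omitted gives the second.

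*Step 2: induction.* We construct $x_j\in Y_{j+1}^\perp$ at which $g_1,\dots,g_j$ are pairwise at least $\beta^{j-1}$ apart. Start with $x_1=0$. Given $x_{j-1}\in Y_j^\perp$, write $\rho=\beta^{j-2}$.

By (3), each other kink has a projection of norm at least $\delta$ onto $Y_j^\perp$, so it defines a hyperplane of that space. Apply the plank fact in $Y_j^\perp$ to the ball of radius $\rho/8$ around $x_{j-1}$. It gives a point $x'$ with
$$|\langle v,x'\rangle|\ge\mu:=\frac{\delta\rho}{16M}\quad\text{for every other kink }v.$$
If there are no other kinks, take $x'=x_{j-1}$. The functions are $1$-Lipschitz, so $g_1,\dots,g_{j-1}$ are pairwise at least $3\rho/4$ apart at $x'$.

If $g_j(x')$ is at least $3\rho/8$ from all these values, set $x_j=x'$. Otherwise exactly one $i<j$ has $|g_j(x')-g_i(x')|<3\rho/8$. By (3), there is a unit vector $z\in Y_{j+1}^\perp$ with $\langle v_j,z\rangle\ge\delta$. Consider
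$$\psi(s)=(g_j-g_i)(x'+sz),\qquad|s|\le\mu.$$
No other kink changes sign on this segment, and $\langle v_j,x'\rangle=0$. Hence $\psi$ is an affine function plus $\alpha_{v_j}\langle v_j,z\rangle|s|$, and
$$|\psi(\mu)+\psi(-\mu)-2\psi(0)|\ge2\varepsilon\delta\mu.$$
So some $s\in\{-\mu,0,\mu\}$ has
$$|\psi(s)|\ge\frac{\varepsilon\delta\mu}2=\frac{\varepsilon^{2q+1}\rho}{32M}\ge\beta\rho.$$

Set $x_j=x'+sz\in Y_{j+1}^\perp$. Every remaining pair was at least $3\rho/8$ apart at $x'$ and loses at most $2\mu\le\rho/8$. All pairs are thus at least $\beta\rho$ apart. In both cases $\|x_j-x_{j-1}\|\le\rho/4$.

*Step 3: normalization.* At $x_{q+1}$, the values are pairwise at least $\beta^q=\kappa_\varepsilon$ apart. In particular $x_{q+1}\ne0$. Also $\|x_{q+1}\|\le\frac14\sum_{i\ge0}\beta^i\le1$. By positive homogeneity, rescaling to unit length does not decrease the differences. ∎

### Proof of Lemma 6.2

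(1) Choose the first anchor arbitrarily. While some user has a kink farther than $\varepsilon$ from every span of at most $q$ current anchor kinks, make that user an anchor. Reaching $q+1$ anchors would contradict the hypothesis, by Lemma 6.1.

(2) Take a maximal set of users whose linear parts have projections onto $W^\perp$ pairwise more than $3\varepsilon$ apart. It suffices to show that this set has at most $q$ members. Suppose that it contains $q+1$ users.

By the plank fact, some $x_0$ with $\|x_0\|\le1/2$ satisfies $|\langle v,x_0\rangle|\ge\varrho:=1/(4M)$ for all their kinks. On the ball of radius $\varrho$ around $x_0$, each of these users is a linear function with gradient $\ell+\sum_v\pm\alpha_vv$. By (1), the projection of this gradient onto $W^\perp$ is within $\varepsilon$ of the projection of $\ell$. The gradients are therefore pairwise more than $\varepsilon$ apart.

Apply the plank fact in this ball to the $q(q+1)/2$ hyperplanes on which two of the linear functions agree. We obtain a point of norm at most $1$ at which the values are pairwise at least
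$$\frac{\varepsilon\varrho}{q(q+1)}=\frac{\varepsilon}{4mq(q+1)^2}\ge\kappa_\varepsilon$$
apart. Normalizing this point contradicts the hypothesis. ∎

## Appendix B. Analysis in Bandits

### Proof of Lemma 6.3

We use Warren's (1968) theorem in the form given by Goldberg and Jerrum (1995). If $P\ge A$, then $P$ real polynomials of degree at most $2$ in $A$ variables realize at most $(16eP/A)^A$ sign vectors in $\{-,0,+\}^P$.

Fix the signs $a_j^u$ and a support of size $q$ for each sparse code. There are at most $2^{nm}(q(m+1))^{nmq}$ choices. The number of remaining real parameters is
$$A=dq(m+1)+n\big(q(m+1)+qm\big)\le3qm(n+d).$$

Each of the $n(m+1)d$ coordinates of the vectors $\Theta\lambda_j^u$ is a quadratic polynomial in these parameters. Let $\omega=1/((m+1)\sqrt d\,T)$. From each coordinate, subtract each integer multiple of $\omega$ in $[-S-\omega,S+\omega]$. This produces $P$ polynomials, where
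$$A\le3n(m+1)d\le P\le n(m+1)d\,(2S/\omega+3).$$
The first inequality uses $q\le\min\{n,d\}$.

If two members of $\mathcal D$ have the same discrete choices and the same sign vector, their coordinates differ by at most $\omega$. Their distance is then at most $(m+1)\sqrt d\,\omega=1/T$. Keeping one member for each realized choice and sign vector proves the first claim.

For the second claim, a network has $md+(L-2)m^2+m$ weights. Changing each by at most $\omega$ within $[-B,B]$ changes its output on the sphere by at most $L(mB)^{L-1}\sqrt d\,\omega$. A grid on the weights gives the net. ∎

### Proof of Lemma 6.4

Let $g^*\in\mathcal C$ be within $e$ of the population. The exponential-weights inequality for non-negative losses (see Bubeck and Cesa-Bianchi, 2012) gives
$$\sum_t\sum_gw_t(g)\hat y_t(g)-\sum_t\hat y_t(g^*)\le\frac{\log|\mathcal C|}\eta+\frac\eta2\sum_t\sum_gw_t(g)\hat y_t(g)^2.$$
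Here $\sum_gw_t(g)\hat y_t(g)=1-r_t$. Given the past, the user and the arms, $\hat y_t(g^*)$ has mean $1-h_{u_t}(x_{t,i_t(g^*)})$. Also $\sum_gw_t(g)\hat y_t(g)^2\le1/p_t(i_t)$, which has conditional mean at most $k$.

The expected regret against the votes of $g^*$ is thus at most $\sqrt{2kT\log|\mathcal C|}$. Each such vote is within $2e$ of the best arm. ∎

### Proof of Lemma 6.5

Draw $J$ uniformly. Fix a list $l$, and condition on the whole sequence of users and lists and on the other coordinates of $J$. Let $T_l$ be the number of occurrences of $l$, and $N_j$ the number of plays of its $j$th arm. Write $\mathbb E_j$ for the expectation when $J_l=j$, and $\mathbb E_0$ for the expectation when all arms of $l$ have mean $1/2$.

Since $\Delta\le1/10$, we have $\mathrm{kl}(\frac12,\frac12+\Delta)\le4\Delta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_jN_j\le\mathbb E_0N_j+T_l\Delta\sqrt{2\,\mathbb E_0N_j}.$$
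Averaging over $j$, the expected number of optimal plays in $l$ is at most $T_l/2+\Delta\sqrt{2/k}\,T_l^{3/2}$.

Put $\nu_l=\mathbb ET_l\le2T/D$. By Cauchy–Schwarz,
$$\mathbb ET_l^{3/2}\le\sqrt{\mathbb ET_l\cdot\mathbb ET_l^2}\le\nu_l\sqrt{1+\nu_l}\le\nu_l\sqrt{3T/D}.$$
Summing over lists, the average regret is at least
$$\Delta T\Big(\frac12-\Delta\sqrt{\frac{6T}{kD}}\Big)\ge\frac{\Delta T}4=\frac{\sqrt{kDT}}{40}.\qquad∎$$

## Appendix C. Analysis for the Hard Instances

We work with points $(y,z)\in\mathbb R\times\mathbb R^s$ and write $\zeta=\sum_iz_i$. For an integer $H\ge1$, put $\tau=1/(1500H^2s^3)$. Given centers $c_1,\dots,c_H\in[0,1]^s$, define wedges and points by
$$V_b=\{(y,z):|y-\langle c_b,z\rangle|<2\tau\|z\|_1\},\qquad p_{b,i,j}=(c_{b,i}+j\tau/k,\ e_i),\tag{4}$$
for $b\in[H]$, $i\in[s]$ and $j\in[k]$.

**Lemma C.1 (Wedges).** *The centers can be chosen so that $p_{b,i,j}\notin V_{b'}$ whenever $b'\ne b$, and no point lies in more than $2s+1$ wedges. If $s=1$, the wedges are also pairwise disjoint.*

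*Proof.* Draw the centers independently and uniformly. With probability at least $1-4sH^2\tau>3/4$, we have $|c_{b,i}-c_{b',i}|\ge4\tau$ for all $i$ and $b\ne b'$. This implies the first and last claims.

Suppose that some point lies in $2s+2$ wedges. Scale it so that $\|z\|_1=1$, and round each coordinate to the nearest multiple of $\tau/s$. The rounded point $(y',z')$ lies in $[-2,2]^{s+1}$. It satisfies $\|z'\|_\infty\ge1/(2s)$, and $|y'-\langle c_b,z'\rangle|\le3\tau$ for each of these wedges.

There are at most $(5s/\tau)^{s+1}$ such grid points. For a fixed one, the last inequality has probability at most $12s\tau$, independently over $b$. The probability that such a point exists is therefore at most
$$(5s/\tau)^{s+1}(12Hs\tau)^{2s+2}=(720H^2s^3\tau)^{s+1}<1/4.\qquad∎$$

**Blocks.** We use the identity
$$\Lambda(a,a'):=\sigma(a+a')+\sigma(a-a')-2\sigma(a)=(|a'|-|a|)_+.\tag{5}$$
The function $\Pi(a,a')=\Lambda(a,2a')-\Lambda(a,a')$ uses four neurons and is non-negative. It equals $|a'|$ when $|a|\le|a'|$, and it vanishes when $|a|\ge2|a'|$.

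For a hidden vector $J_b\in[k]^s$, define the seven-neuron *block*
$$G_b(y,z)=\frac1{2\tau}\,\Pi\big(y-\langle c_b,z\rangle,\ \tau\zeta\big)+\frac{k\Delta}\tau\,\Lambda\Big(y-\big\langle c_b+\tfrac\tau kJ_b,z\big\rangle,\ \tfrac\tau k\zeta\Big).$$
It is non-negative. It vanishes outside $V_b$, because $|\zeta|\le\|z\|_1$ and $|\langle J_b,z\rangle|\le k\|z\|_1$. Substituting (4) gives
$$G_b(p_{b,i,j})=\tfrac12+\Delta\,\mathbb I[j=J_{b,i}],\qquad G_{b'}(p_{b,i,j})=0\quad(b'\ne b).\tag{6}$$
Each block thus carries $s$ lists $(p_{b,i,j})_{j\in[k]}$, whose best arms can be chosen independently.

### Proof of Lemma 6.6

In each case we construct arms in at most $d-1$ dimensions, with norms at most some $\rho$ that is polynomial in $nm$. To obtain unit arms, pad with zeros and map $p$ to $(p,\sqrt{\rho^2-\|p\|^2})/\rho$. The networks ignore the added coordinates, and their outputs are multiplied by $\rho$. By homogeneity, this preserves the rewards and the number of groups.

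All weights below are polynomial in $nmdk$, as Assumption 5.2 allows. In each round, a uniform user receives a uniformly chosen list from that user's own blocks.

*(a) Shared parameters.* Divide the users as evenly as possible into $q'=\min\{q,n\}$ types. Take $s=d-2$ and $H=q'\lfloor m/7\rfloor$. Give each type its own $\lfloor m/7\rfloor$ blocks, and let its reward function be their sum. There are at most $q'$ groups. Each type has probability at most $2/q'$, so each list has probability at most $2/D$.

*(b) Private parameters.* Take $s=\max\{1,\min\{d-2,\lfloor q/2\rfloor-1\}\}$ and $H=n\lfloor m/7\rfloor$. Give each user its own $\lfloor m/7\rfloor$ blocks, and let $h_u$ be their sum. If $s\ge2$, Lemma C.1 shows that at most $2s+1\le q-1$ users are non-zero at any point. If $s=1$, at most one is. In both cases there are at most $q$ groups.

*(c) Depth three, first-layer parameters.* Take $s=d-3$ and $H=\lfloor(m-3)/7\rfloor$. Let $g_u$ be the sum of all $H$ blocks, with hidden vectors specific to $u$. Add a coordinate $y'$, equal to $u/n$ on the arms of user $u$. Define the three-neuron gate
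$$Q_u=2n\,\Lambda\big(y'-\tfrac un\zeta,\ \tfrac1{2n}\zeta\big).$$
It equals $1$ on the arms of user $u$. It is non-zero only if $\zeta\ne0$ and $|y'/\zeta-u/n|<1/(2n)$, so at most one gate is non-zero at any point. Set
$$h_u=\sigma(g_u)-\sigma(g_u-Q_u)=\min\{g_u,Q_u\}.$$
This network has hidden widths $7H+3\le m$ and $2$. It equals $g_u$ on the arms of user $u$, and there are at most two groups.

*(d) Depth three, second-layer parameters.* Take $s=\lfloor m/2\rfloor-1$ and $H=\lfloor m/7\rfloor$, and define $g_u$ as in (c). Let $\varphi:\mathbb R\to\mathbb R^{s+1}$ be continuous, affine between consecutive integers, and zero outside $(0,2s+1)$, with
$$\varphi(2i-1)=(0,e_i),\qquad\varphi(2i)=(2,e_i)\qquad(i\in[s]).$$
Write $\varphi(a)=\sum_{r=0}^{2s+1}\beta_r\,\sigma(a-r)$. Since $\varphi$ vanishes for large $a$, we have $\sum_r\beta_r=\sum_rr\beta_r=0$. For $\xi\in\mathbb R^2$, let
$$\varphi_u(\xi)=\sum_r\beta_r\,\sigma\big(\xi_1-(r+(2s+1)u)\,\xi_0\big).$$

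The two identities show that $\varphi_u$ is even and vanishes when $\xi_0=0$. For $\xi_0\ne0$, it follows that $\varphi_u(\xi)=|\xi_0|\,\varphi(\xi_1/\xi_0-(2s+1)u)$. At most one $\varphi_u$ is therefore non-zero at any point.

Set $h_u=g_u\circ\varphi_u$. Its hidden widths are $2s+2\le m$ and $7H\le m$, and there are at most two groups. For $p_{b,i,j}=(y,e_i)$, offer user $u$ the arm $\xi=(1,\ (2s+1)u+2i-1+y/2)$. Since $0\le y\le2$, we have $\varphi_u(\xi)=p_{b,i,j}$.

For $L>3$, append layers that pass on the non-negative output in (c) and (d) unchanged.

In all four cases, (6) gives the rewards required by Lemma 6.5. At an offered arm, the owners of its block share a value of at least $1/2$, and all other users have value $0$. Hence the $1/2$-gap holds. ∎
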